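# Global Pure Equilibria in Multi-Party Final-Offer Arbitration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study final-offer arbitration among $N$ risk-neutral parties who divide several goods, value them identically, and are treated symmetrically by the prior on the arbiter's opinion. For a normal prior and Euclidean distance we derive a pure strategy profile and prove that it is a strict global equilibrium, and the only symmetric pure one, in two cases. The first is every $N$, when the valuation vector is a leading eigenvector of the covariance matrix, as it is with one issue. The second is every large $N$, when the valuation vector is not orthogonal to the leading eigenspace. Demands then concentrate on a leading principal component. Normal tails are critical: with one issue and density proportional to $e^{-|x|^p}$, $p\ge1$, a symmetric pure equilibrium exists for all large $N$ if and only if $p\le2$.

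## 1 Introduction

Under *final-offer arbitration (FOA)*, proposed by Stevens (1966), each party submits a settlement and the arbiter imposes one of them unchanged. The risk of losing is meant to keep offers moderate and to push the parties toward an agreement of their own.

Crawford (1979) analyzed the procedure when the arbiter's opinion is known. Farber (1980), Chatterjee (1981) and Brams and Merrill (1983) made that opinion random, and Wittman (1986) gave conditions for equilibrium with several issues. Powers (2015) solved the game with two parties, two positively correlated issues and a normal prior. He found that the parties spread their demands evenly over the issues, and argued that ruling on whole packages produces more risk than ruling issue by issue. He closed by proposing FOA for disputes among many parties, such as heirs to an estate.

The closest work on that proposal is Powers (2023), where $N$ players split a unit of wealth under a Dirichlet prior, and the equilibrium offer for the uniform prior is expressed through harmonic numbers. Mazalov and Tokareva (2010) study related tender games and derive equilibria in two- and three-dimensional models. We know of no earlier existence theorem for a normal prior with general $N$, or for many parties each dividing several goods.

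A third party changes the problem. The minimax theorem is no longer available, and a player can now propose transfers *among his opponents*. Such transfers cost him nothing if he wins, yet they change his chance of winning. We show that they can destroy the equilibrium, and we give conditions under which they do not. All our results concern risk-neutral players with identical linear valuations and the symmetric prior of Section 2.

1. For a normal prior and **every $N$**, there is an explicit strict global equilibrium whenever the valuation vector is a leading eigenvector of the covariance matrix. Under Mahalanobis distance the covariance may be arbitrary (Theorem 5.1).
2. For a normal prior and **any number of issues**, there is a strict global equilibrium for all large $N$, unless the valuation vector is orthogonal to the leading eigenspace (Theorem 5.2). This covers all positively correlated goods, and also some priors with no symmetric pure equilibrium at $N=2$. The demands line up along a leading eigenvector.
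3. With one issue, an even log-concave density and large $N$, the **normal tail is the dividing line**. Regularly heavier tails give a symmetric pure equilibrium, and lighter tails give none (Theorem 6.1).
4. The **risk comparisons** known for two parties can reverse. In the setting of (1), FOA is less risky than conventional arbitration for every $N\ge3$. In the setting of (2), whole packages can be less risky than separate rulings (Theorem 7.1).

Our main tool is the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave. Its use for equilibrium existence goes back to Caplin and Nalebuff (1991). The averaging over permutations in Lemma 3.3 is the argument of Mudholkar (1966), and that lemma is close in spirit to an inequality of Hargé (2004).

## 2 Multi-Party Final-Offer Arbitration

There are $N\ge2$ players and $m\ge1$ goods, or issues. Write $n=N-1$ and $\kappa=n/N$. We measure each player's bundle from his expected fair share, which need not be the same for all players. A settlement is then a point of

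$$\mathcal S=\Big\{x=(x_1,\dots,x_N)\in(\mathbb R^m)^N:\ \sum_i x_i=0\Big\},$$

and it is worth $v\cdot x_i$ to Player $i$, where $v\ne0$ is fixed.

The arbiter forms independent, identically distributed assessments $X_1,\dots,X_N\in\mathbb R^m$ of the claims, with an everywhere positive density. His fair settlement is $\xi_i=X_i-\bar X$, where $\bar X$ is the average. Each player submits any offer in $\mathcal S$. The arbiter imposes the offer nearest to $\xi$ in $L_2$ distance, breaking ties at random. With $N=m=2$, $v=(1,1)$ and normal $X_i$, this is the game of Powers (2015), whose covariance matrix is half of ours.

A pure profile is *symmetric* if it is invariant under relabeling the players. In such a profile there is a *premium* $\theta\in\mathbb R^m$ such that Player $j$ proposes $(1-1/N)\theta$ for himself and $-\theta/N$ for each of the others. An equilibrium is *strict* if every player's offer is his unique best reply in all of $\mathcal S$.

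We write $G$ for a standard normal variable, $\phi$ for its density and $\bar\Phi$ for its upper tail. The letters $c,C$ denote positive constants that do not depend on $N$.

## 3 Properties of Multi-Party FOA under $L_2$ Distance

Let Players $2,\dots,N$ use the premium $\theta$. Describe Player 1's offer $x$ by $y_i=x_i+\theta/N$, so that $\sum_i y_i=\theta$.

**Lemma 3.1.** *Player 1's expected payoff is $-v\cdot\theta/N+(v\cdot y_1)P(y)$, where*

$$P(y)=\Pr\Big(\sum_i y_i\cdot X_i-\tfrac12\big(|y|^2-|\theta|^2\big)>\max_{j\ge2}\theta\cdot X_j\Big).\tag{1}$$

*Every symmetric pure equilibrium has $v\cdot\theta>0$.*

*Proof.* Each opposing offer is worth $-v\cdot\theta/N$ to Player 1, and his own is worth $v\cdot y_1$ more. Expanding the squared distances gives (1). His offer ties with positive probability only if it copies an opponent's, and then $y_1=0$. Any offer with $v\cdot y_1>0$ wins with positive probability. So the symmetric offer, which has $y_1=\theta$, can be optimal only if $v\cdot\theta>0$. ∎

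We call $(v\cdot y_1)P(y)$ the *gain*. Through Section 5 we assume $X_i\sim N(0,\Sigma)$ with $\Sigma$ positive definite, and we put $\sigma(d)=\sqrt{d^{T}\Sigma d}$. Let $\theta\neq0$ and write

$$y_1=\sqrt\kappa\,d,\qquad y_j=\frac{\theta-y_1}{n}+w_j\quad(j\ge2),\qquad\sum_{j\ge2}w_j=0.$$

Here $d$ is Player 1's own demand and $w$ is the transfer he proposes among his opponents. The symmetric offer is $d^*=\theta/\sqrt\kappa$, $w=0$. The map from offers to $(d,w)$ is an isometry.

Let $\bar X'$ be the average of $X_2,\dots,X_N$. Then $Y=\sqrt\kappa(X_1-\bar X')\sim N(0,\Sigma)$ is independent of $Z=(X_j-\bar X')_{j\ge2}$. Put $h=\max_{j\ge2}\theta\cdot Z_j\ge0$. Formula (1) becomes

$$P(d,w)=\Pr(d\cdot Y+w\cdot Z>h+\beta),\qquad
\beta=\frac{|d|^2+|w|^2}{2}-\frac{d\cdot d^*}{N}-\frac{n-1}{2N}|d^*|^2.\tag{2}$$

The variable $d\cdot Y+w\cdot Z$ has variance $\tau=\sigma(d)^2+\sum_j\sigma(w_j)^2$. Player 1 maximizes $(v\cdot d)P(d,w)$.

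Let $H(r)=\Pr(h<r)$ and define

$$p(\tau,\beta)=\int H(\sqrt\tau s-\beta)\phi(s)\,ds,\qquad F(\tau,\beta)=\sqrt\tau\,p(\tau,\beta).$$

When $w=0$ we have $P=p(\tau,\beta)$. Let $\nu$ be the probability law with density proportional to $H(\sqrt\tau s-\beta)\phi(s)$.

**Lemma 3.2.** *$F$ is log-concave in $(\tau,\beta)$ for $\tau>0$, and*

$$\partial_\tau\log F=\frac{E_\nu s^2}{2\tau},\qquad\partial_\beta\log F=-\frac{E_\nu s}{\sqrt\tau}.$$

*Proof.* A change of variables gives

$$F(\tau,\beta)=\frac1{\sqrt{2\pi}}\int H(r)\exp\Big(-\frac{(r+\beta)^2}{2\tau}\Big)dr.\tag{3}$$

Since $h$ is a convex function of $Z$, Prékopa's theorem shows that $H$ is log-concave. The function $(r+\beta)^2/\tau$ is jointly convex in $(r,\beta,\tau)$. A second use of the theorem gives the first claim. The formulas follow by differentiating (3). ∎

The difficulty with a transfer $w$ is that it correlates Player 1's score with those of his opponents. The next lemma limits what he can gain from this. For $d\ne0$ put

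$$S=\frac{d\cdot Y+w\cdot Z}{\sqrt\tau},\qquad\omega^2=\frac{\tau}{\sigma(d)^2}-1,\qquad k_r(s)=\frac{\Pr(h<r\mid S=s)}{H(r)}\quad(r>0).$$

With $r_s=\sqrt\tau s-\beta$, conditioning on $S$ gives

$$P(d,w)=\int_{r_s>0}H(r_s)\,k_{r_s}(s)\,\phi(s)\,ds.\tag{4}$$

**Lemma 3.3.** *There is a universal function $\varepsilon(s)$, decreasing to $0$ as $s\to\infty$, such that for all $r>0$:*

*(a) $k_r(s)\le\sqrt{1+\omega^2}$ for all $s$;*

*(b) $\log k_r(s)\le\varepsilon(s)\min(1,\omega^2)$ for all $s>0$.*

*Proof.* Write $k=k_r$ and $\ell=\log k$. Let $K$ be the convex set of values of $Z$ for which $h<r$. Decompose $Z=S\zeta+Z^\circ$, where $\zeta=E[SZ]$ and $Z^\circ$ is independent of $S$. Then $k(s)=\Pr(Z^\circ+s\zeta\in K)/H(r)$, which is log-concave.

Also $k\phi$ is the density of $S$ given $Z\in K$. Under this conditioning, $S$ is still the sum of a normal variable of variance $1/(1+\omega^2)$ and an independent variable. Hence $k$ is smooth and positive, and $\log(k\phi)+(1+\omega^2)s^2/2$ is convex. Therefore

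$$-\omega^2\le\ell''\le0.\tag{5}$$

On the space of $z$ with $\sum_j z_j=0$, the function $z\mapsto\Pr(Z+z\in K)$ is log-concave and invariant under permutations of the opponents. The permutations of any such $z$ average to $0$, so the function is largest at $0$. Thus

$$E\,k(a+G)=\frac{\Pr(Z+a\zeta\in K)}{H(r)}\le1\quad\text{for every real }a,\tag{6}$$

with equality at $a=0$.

By (5) and (6),

$$1\ge k(s)\,E\exp\big(\ell'(s)G-\omega^2G^2/2\big)\ge\frac{k(s)}{\sqrt{1+\omega^2}}.$$

This is (a).

For (b), differentiating (6) at its maximum $a=0$ shows that the density $k\phi$ has mean zero. Jensen's inequality gives $\ell(0)\ge\int\ell k\phi\ge0$, the last integral being a relative entropy.

We may suppose $\ell(s)>0$. By concavity, $\ell\ge\ell(s)/2$ on $[s/2,s]$. So (6) with $a=3s/4$ gives

$$\ell(s)\le-2\log\Pr(|G|\le s/4).$$

Next, by (5), $\ell(x)$ lies below its chord through $0$ and $s$ by at most $\frac{\omega^2}2\big(x(x-s)\big)_+$. By Jensen's inequality and (6),

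$$0\ge E\,\ell(s/2+G)\ge\frac{\ell(s)}2-\frac{\omega^2}2E\big(G^2-s^2/4\big)_+.$$

Take $\varepsilon(s)$ to be the larger of $-2\log\Pr(|G|\le s/4)$ and $E(G^2-s^2/4)_+$. ∎

## 4 Local Conditions for Pure Strategies

For independent standard normals $G_1,\dots,G_N$, let $D_N=\max_iG_i-\bar G$. Define

$$\mu_N=ED_N,\qquad q_N=\frac{ED_N^2}{\kappa},\qquad t_N=\frac{q_N}{\mu_N},\qquad b=\sqrt{2\log N}.$$

It is standard that $\mu_N\le b$ and $\mu_N\sim b$. Since $D_N$ is $\sqrt\kappa$-Lipschitz, the Gaussian Poincaré inequality gives $\operatorname{Var}D_N\le\kappa$. Hence $q_N\sim b^2$ and $t_N\sim b$.

**Theorem 4.1.** *Let $v\cdot\theta>0$. Then $d^*$ is a critical point of $d\mapsto(v\cdot d)P(d,0)$ if and only if $\theta=t_N\sigma(e)e$ for a unit vector $e$ satisfying*

$$\frac{v}{v\cdot e}+(q_N-1)\frac{\Sigma e}{\sigma(e)^2}=q_Ne.\tag{7}$$

*In particular, every symmetric pure equilibrium has this form.*

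*Proof.* At the symmetric offer, $\beta=0$, $\tau^*=\sigma(\theta)^2/\kappa$ and $P=1/N$. Put $G_i=\theta\cdot X_i/\sigma(\theta)$. Then $S=(G_1-\bar G)/\sqrt\kappa$, and Player 1 wins when $G_1$ is the largest. So $\nu$ is the law of $D_N/\sqrt\kappa$, and Lemma 3.2 gives

$$\partial_\tau\log F=\frac{q_N}{2\tau^*},\qquad\partial_\beta\log F=-\frac{\mu_N}{\sigma(\theta)}.\tag{8}$$

Also $\nabla_d\tau=2\Sigma d^*$ and $\nabla_d\beta=\kappa d^*$. The gradient of $\log\big((v\cdot d)F/\sqrt\tau\big)$ therefore vanishes exactly when

$$\frac v{v\cdot\theta}+(q_N-1)\frac{\Sigma\theta}{\sigma(\theta)^2}=\mu_N\frac{\theta}{\sigma(\theta)}.$$

The inner product of this equation with $\theta$ gives $|\theta|^2=t_N\sigma(\theta)$. With $e=\theta/|\theta|$, the equation is thus equivalent to $\theta=t_N\sigma(e)e$ together with (7). ∎

At the symmetric offer, $\nu$ is a half-normal law reweighted by a nondecreasing function, so $q_N\ge1$. For $N=2$ we have $q_2=1$, $t_2=\sqrt\pi$ and $e=v/|v|$. This recovers the offers of Powers (2015).

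Let $\lambda$ be the largest eigenvalue of $\Sigma$ and $\mathcal E$ its eigenspace. When $v$ is not orthogonal to $\mathcal E$, let $u$ be the unit vector along the projection of $v$ on $\mathcal E$. Rescaling all quantities by $\sqrt\lambda$, we assume $\lambda=1$ in the proofs of this section and the next.

**Lemma 4.2.** *Suppose $v$ is not orthogonal to $\mathcal E$. The function $(v\cdot e)\sigma(e)^{q_N-1}$ has a unique maximizer $e_N$ on the unit sphere. It solves (7), and its projection on $\mathcal E$ is a positive multiple of $u$. Every other unit solution with $v\cdot e>0$ has $u\cdot e<0$. As $N\to\infty$, $e_N\to u$ and $e_N-(u\cdot e_N)u=O(1/\log N)$.*

*Proof.* Put $a=(1-1/q_N)/\sigma(e)^2\ge0$. Then (7) reads

$$(I-a\Sigma)e=\frac{v}{q_N\,(v\cdot e)}.$$

Suppose $v\cdot e>0$ and project on $\mathcal E$. The projection of $e$ is a nonzero multiple of $u$, and the multiple is positive exactly when $a<1$.

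If $a<1$, then $e$ is the unit vector along $(I-a\Sigma)^{-1}v$. Increasing $a$ shifts weight toward the larger eigenvalues, so $\sigma(e)^2$ is nondecreasing in $a$. Hence $a\,\sigma(e)^2=1-1/q_N$ has at most one solution in $[0,1)$.

Any maximizer satisfies (7), which is its Lagrange condition. It has $v\cdot e>0$. It also has $u\cdot e\ge0$, since otherwise reflection in $u^\perp$ would increase the function. This proves all but the last sentence.

Comparison with $e=u$ gives $\sigma(e_N)^{q_N-1}\ge(v\cdot u)/|v|$ and $v\cdot e_N\ge v\cdot u$. Thus $\sigma(e_N)\to1$, so $e_N\to u$ and $a\to1$. Projecting the displayed equation on $\mathcal E^\perp$ gives the rate. ∎

## 5 Global Optimality of Pure Strategies

**Theorem 5.1.** *Let $N\ge2$ and $\Sigma v=\lambda v$, where $\lambda$ is the largest eigenvalue of $\Sigma$. The premium $\theta=t_N\sqrt\lambda\,v/|v|$ gives a strict equilibrium, and it is the only symmetric pure equilibrium. If a player moves his offer by a distance $\Delta$, his gain is at most*

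$$\frac{v\cdot\theta}{N}\exp\Big(-\frac{\mu_N\Delta^2}{2Nt_N\lambda}\Big).$$

*If instead the arbiter minimizes the Mahalanobis distance $\sum_i(x_i-\xi_i)^T\Sigma^{-1}(x_i-\xi_i)$, then for every positive definite $\Sigma$ the only symmetric pure equilibrium is $\theta=t_N\Sigma v/\sigma(v)$, and it is strict.*

*Proof.* Take $|v|=1$. We need only consider offers with $v\cdot d>0$. By the Cauchy–Schwarz inequality, $v\cdot d=v^T\Sigma d\le\sigma(d)$. By (4) and Lemma 3.3(a),

$$(v\cdot d)P(d,w)\le\sigma(d)\sqrt{1+\omega^2}\,p(\tau,\beta)=F(\tau,\beta),$$

with equality at $(d^*,0)$.

The concave function $\log F$ lies below its tangent plane at $(\tau^*,0)$. Here $\sigma(\theta)=t_N$ and $\tau^*=|d^*|^2=t_N^2/\kappa$, so (8) gives

$$\log\frac{F(\tau,\beta)}{F(\tau^*,0)}\le\frac{\mu_N}{2t_N}\big(\kappa(\tau-\tau^*)-2\beta\big).$$

Since $\tau\le|d|^2+|w|^2$, formula (2) gives

$$\kappa(\tau-\tau^*)-2\beta\le-\frac{|d-d^*|^2+|w|^2}{N}.$$

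This proves the bound on the gain, and hence that the equilibrium is strict. Uniqueness follows from Theorem 4.1 and Lemma 4.2, because $u=v$.

For Mahalanobis distance, apply $\Sigma^{-1/2}$ to every bundle. The covariance becomes $I$ and the valuation becomes $\Sigma^{1/2}v$, so the first part applies. ∎

With one issue, each player therefore asks for $ED_N^2/ED_N$ standard deviations of $X_i$ above his expected share.

Under $L_2$ distance some restriction is needed when $N$ is small. Take $N=m=2$ and $v=(1,1)$, with one standard deviation twice the other and correlation below $-7/8$. The only symmetric candidate then fails the second-order condition in Powers (2015, Section 4). The next theorem, our main result, shows that enough parties restore the equilibrium.

**Theorem 5.2.** *Let $\Sigma$ be positive definite, and suppose $v$ is not orthogonal to its leading eigenspace. For all $N\ge N_0(\Sigma,v)$ there is exactly one symmetric pure equilibrium. It is strict, and its premium is $\theta_N=t_N\sigma(e_N)e_N$. Moreover,*

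$$u\cdot\theta_N\sim\sqrt{2\lambda\log N},\qquad\theta_N-(u\cdot\theta_N)u=O\big(1/\sqrt{\log N}\big).$$

By the Perron–Frobenius theorem, the hypothesis holds whenever $v$ has positive entries and all correlations are nonnegative.

We first record how concentrated $h$ is. Take $\theta=\theta_N$, so that $\sigma(\theta)\sim b$, and put $h_N=b\,\sigma(\theta)\sim b^2$.

**Lemma 5.3.** *For each fixed $\epsilon>0$, we have $H(h_N-\epsilon b)=O(N^{-2})$ and $H(h_N+\epsilon b)\to1$. Along any sequence with $\tau\sim b^2$ and $\beta=o(b^2)$, the mean $\bar s$ of $\nu$ satisfies $\bar s\sim b$, and $E_\nu(s-\bar s)^4\to0$.*

*Proof.* The variable $h/\sigma(\theta)$ is the maximum of $n$ standard normals minus their average. The average has variance $1/n$. The maximum is below $b+\epsilon/2$ with probability tending to one. It is below $b-\epsilon/2$ with probability at most $\exp(-n\bar\Phi(b-\epsilon/2))$, which is at most $\exp(-e^{\epsilon b/4})$ for large $N$. This gives the first statement.

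Put $z=(h_N+\beta)/\sqrt\tau\sim b$. The weight $H(\sqrt\tau s-\beta)$ is $O(N^{-2})$ for $s\le z-\epsilon$, and at least $1/2$ for $s\ge z+\epsilon$. Hence $p\ge\frac12\bar\Phi(z+\epsilon)=N^{-1+o(1)}$.

The range $s<z-\epsilon$ therefore contributes $o(1)$ to $E_\nu(s-z)^4$. The range $s>z+2\epsilon$ contributes at most

$$\frac{2}{\bar\Phi(z+\epsilon)}\int_{z+2\epsilon}^\infty(s-z)^4\phi(s)\,ds=o(1).$$

Since $\epsilon$ is arbitrary, $E_\nu(s-z)^4\to0$, which gives the rest. ∎

*Proof of Theorem 5.2.* The asymptotic statements follow from Lemma 4.2. Suppose that for infinitely many $N$ some $(d,w)\neq(d^*,0)$ satisfies

$$(v\cdot d)P(d,w)\ge\frac{v\cdot d^*}{N}.\tag{9}$$

We take limits along this sequence. Note that $v\cdot d^*\sim(v\cdot u)b$. Let $d'$ be the component of $d$ in $\mathcal E^\perp$, and put $Q(d')=|d'|^2-\sigma(d')^2\ge c|d'|^2$.

**Claim 1:** *$P(d,w)\ge c/N$, $\tau\sim b^2$, $\beta=o(b^2)$ and $d'=o(b)$.*

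**Proof of Claim 1:** Let $R^2=|d|^2+|w|^2$, so that $R^2\ge\tau+Q(d')$. If $R\ge10b$, then $\beta\ge R^2/3$. As $h\ge0$, the left side of (9) is then at most $|v|R\,\bar\Phi(R/3)=o(1/N)$, which is impossible.

So $R<10b$. It follows that $P\ge c/N$ and $\beta=(R^2-b^2)/2+o(b^2)$. Now

$$P\le H(h_N-b)+\bar\Phi\Big(\frac{h_N-b+\beta}{\sqrt\tau}\Big).$$

By Lemma 5.3, the argument of $\bar\Phi$ is at most $(1+o(1))b$. That is,

$$\tfrac12(R^2+b^2)\le b\sqrt\tau+o(b^2)\le bR+o(b^2).$$

Hence $R\sim b$ and $\sqrt\tau\sim b$, and the claim follows.

**Claim 2:** *We may assume $w=0$ and $d=d_1u+d'$, where $d_1=\sqrt{\tau-\sigma(d')^2}$.*

**Proof of Claim 2:** Let $\tilde d=d_1u+d'$ and compare $(d,w)$ with $(\tilde d,0)$. Both have the same $\tau$. We have $|\tilde d|\le R$ and $u\cdot d\le d_1$, and Lemma 4.2 gives $\tilde d\cdot d^*\ge d\cdot d^*$. So the change does not increase $\beta$, and $p(\tau,\beta)\le P(\tilde d,0)$.

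Put $\delta=\min(1,\omega^2)$, and let $d_{\mathcal E}$ be the component of $d$ in $\mathcal E$. Then

$$d_1^2-|d_{\mathcal E}|^2=\frac{\tau\omega^2}{1+\omega^2}\ge\frac{d_1^2\,\delta}2,$$

so $d_1-u\cdot d\ge d_1\delta/4$. Since $v\cdot\tilde d\sim(v\cdot u)d_1$, for large $N$ we get

$$v\cdot d\le(1-\delta/5)\,v\cdot\tilde d.\tag{10}$$

Now split the integral (4) at $s=b/2$. For $s\ge b/2$, Lemma 3.3(b) gives $k\le1+o(1)\delta$. For $s<b/2$ we have $r_s\le r_0:=\sqrt\tau\,b/2-\beta\sim b^2/2$.

On this second range, the integral exceeds the corresponding part of $p$ by at most $\delta H(r_0)$. For $\omega\le1$ this follows from Lemma 3.3(a). For $\omega>1$ it holds because that part of (4) is itself at most $H(r_0)$. Since $H(r_0)=O(N^{-2})=o(P)$, we conclude that

$$P(d,w)\le(1+o(1)\delta)\,P(\tilde d,0).\tag{11}$$

If $w\ne0$, then $\delta>0$, and (10) and (11) show that $(\tilde d,0)$ has a strictly larger gain. The same holds if $w=0$ and $d\ne\tilde d$, since then $v\cdot d<v\cdot\tilde d$. In either case $(\tilde d,0)$ satisfies (9) strictly, so $\tilde d\neq d^*$ and we may replace $(d,w)$ by it.

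**Claim 3:** *No offer as in Claims 1 and 2, other than $d^*$, satisfies (9).*

**Proof of Claim 3:** Parametrize these offers, which include $d^*$, by $(\tau,d')$. Move along the straight segment in these coordinates from $d^*$ to $d$, and use dots for derivatives. The estimates $\tau\sim b^2$, $d'=o(b)$ and $\beta=o(b^2)$ hold uniformly along the segment. By Theorem 4.1, $\log(v\cdot d)+\log p$ has derivative zero at the start. It suffices to show that this function is strictly concave.

The function $d_1$ is concave in $(\tau,d')$, and therefore so is $\log(v\cdot d)$. Also

$$\beta=\tfrac12\big(\tau+Q(d')\big)-\frac{(u\cdot d^*)d_1+d'\cdot d^*}N+\text{const},$$

so that

$$\ddot\beta\ge c|\dot d'|^2,\qquad\dot\beta=\big(\tfrac12+o(1)\big)\dot\tau+o(b)|\dot d'|.$$

Put $\eta=\dot\tau/\tau$ and $a=\dot\beta/\sqrt\tau$. Differentiating $p=F/\sqrt\tau$ twice by means of (3) gives

$$(\log p)^{\cdot\cdot}=\operatorname{Var}_\nu\Big(as-\frac{\eta s^2}2\Big)-E_\nu(a-\eta s)^2+\frac{\eta^2}2-\frac{\bar s\,\ddot\beta}{\sqrt\tau}.$$

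Up to a constant, $as-\eta s^2/2$ equals $(a-\eta\bar s)(s-\bar s)-\frac\eta2(s-\bar s)^2$. By Lemma 5.3, its variance is $o(1)\big((a-\eta\bar s)^2+\eta^2\big)$. Therefore

$$(\log p)^{\cdot\cdot}\le-\tfrac12(a-\eta\bar s)^2+\eta^2-c|\dot d'|^2.$$

Finally, $a-\eta\bar s=-(\frac12+o(1))b\eta+o(1)|\dot d'|$. So the right side is negative for large $N$.

The three claims contradict (9), and hence $\theta_N$ gives a strict equilibrium.

It remains to prove uniqueness. By Theorem 4.1 and Lemma 4.2, any other symmetric pure equilibrium has $\theta=t_N\sigma(e)e$ with $u\cdot e=-\epsilon<0$. Let Player 1 reflect $d^*$ in $u^\perp$. This multiplies $v\cdot d$ by at least $1+c\epsilon$, preserves $\tau$, and raises $\beta$ from $0$ to $2\epsilon^2|d^*|^2/N$.

Put $\gamma=\beta/\sqrt{\tau^*}=O(\epsilon^2b/N)$. By Jensen's inequality, his probability of winning is

$$\frac1N\,E\exp\Big(-\frac{\gamma D_N}{\sqrt\kappa}-\frac{\gamma^2}2\Big)\ge\frac1N\exp\Big(-\frac{C\epsilon^2b^2}N\Big).$$

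The reflection is therefore profitable for large $N$. ∎

## 6 Heavier and Lighter Tails

Now take $m=1$ and $v=1$, and let the $X_i$ have an even, positive, log-concave density $f$. Let $T(x)=\Pr(X_1>x)$. The function $\Psi=-\log T$ is convex, with derivative $g=f/T$. Define $x_N$ by $T(x_N)=1/N$.

**Theorem 6.1.** *(a) If $\limsup_{x\to\infty}xg(x)/\Psi(x)<2$, then for all large $N$ there is exactly one symmetric pure equilibrium. It is strict, and $\theta\sim x_N$.*

*(b) If $\Psi(x)/x^2\to\infty$, then for all large $N$ there is no symmetric pure equilibrium.*

*Consequently, for $f\propto e^{-|x|^p}$ with $p\ge1$, a symmetric pure equilibrium exists for all large $N$ if and only if $p\le2$.*

The last sentence follows from (a), (b) and Theorem 5.1, since $\Psi\sim x^p$ and $g\sim px^{p-1}$. Throughout this section, $L=\log N$ and $M=\max_{j\ge2}X_j$.

*Proof of (b).* Let $\theta>0$ and $k=\lfloor x_N^2\rfloor+1$. By hypothesis $k=o(L)$. Player 1 takes $y_1=y_2=\theta/2$. He sets $y_j=1$ for $k$ further opponents, $y_j=-1$ for $k$ others, and $y_j=0$ for the rest.

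Consider the event that all of the following hold:

- $X_1\ge0$ and $X_2\in[0,2]$;
- $X_j\in[1,2]$ wherever $y_j=1$, and $X_j\le-1$ wherever $y_j=-1$, among the $2k$ chosen opponents;
- all remaining $X_j$ are at most $x_N$.

This event has probability at least $c^{2k+3}=N^{-o(1)}$. On it, the left side of the inequality in (1) is at least $k+\theta^2/4$, which exceeds $\theta x_N\ge\theta M$. So Player 1 gains at least $\frac\theta2N^{-o(1)}>\theta/N$. ∎

We now assume the hypothesis of (a). Fix $\alpha\in(1,2)$ and $x_0>0$ with $xg(x)\le\alpha\Psi(x)$ for $x\ge x_0$. Then $\Psi(x)/x^\alpha$ is nonincreasing on that range. Put $g_N=g(x_N)$. Together with convexity, this gives for large $N$

$$L-\log2\le g_Nx_N\le2L,\qquad c\le g_N\le CL^{1-1/\alpha},\qquad g_N^2\log L=o(L).\tag{12}$$

Let $W=\Psi(M)-L$. We have

$$g(M)\le Cg_N(1+W_+/L),\qquad g(M)\,|M-x_N|\le C|W|.\tag{13}$$

For $M\le x_N$ these follow from convexity. For $M>x_N$ they follow from $g(M)\le2(L+W)/M$ and $M-x_N\le W/g_N\le2x_NW/L$.

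The variable $T(M)=e^{-W}/N$ is the minimum of $n$ uniform variables. Hence

$$Ee^{-W}=1,\quad Ee^{-2W}\le2,\quad Ee^{|W|/2}\le C,\quad\Pr(0\le W\le1)\ge c,\quad\Pr(W>3L)\le N^{-3}.$$

Write $E^*[\,\cdot\,]=E[e^{-W}\,\cdot\,]$. The Cauchy–Schwarz inequality bounds $E^*$-moments by ordinary ones. Since the $X_i$ are centered and have an exponential moment, $Ee^{c|z\cdot X|}\le C$ for every unit vector $z\in\mathbb R^N$.

For $\theta>0$, rescale $y$ by $\theta$, so that offers satisfy $\sum_i y_i=1$ and

$$P(y)=\Pr\Big(y\cdot X-\frac\theta2\big(|y|^2-1\big)>M\Big).$$

We use this formula to define $P(y)$ for all $y\in\mathbb R^N$. The symmetric offer is the basis vector $\mathbf e_1$. We must show that $y_1P(y)<1/N$ for every other offer.

For $y_1>0$ put $s=1/y_1$, $z_j=y_j/y_1$ for $j\ge2$, and $\delta^2=(s-1)^2+|z|^2$. Integrating over $X_1$ gives

$$P(y)=E\,T(M+\Delta),\qquad\Delta=(s-1)(M-\theta)-\sum_{j\ge2}z_jX_j+\frac{\theta\delta^2}{2s}.$$

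Offers satisfy $\sum_j z_j=s-1$, and $Nf(M)=e^{-W}g(M)$. So the first-order condition at $\mathbf e_1$ is

$$E^*\big[g(M)(\theta-M)\big]+\eta=1,\qquad\text{where }\eta=E^*\big[g(M)X_2\big].\tag{14}$$

This determines $\theta$ uniquely, and we fix that value. By symmetry, $\eta=E^*[g(M)\bar X']=O(g_N/\sqrt n)$. Also $E^*g(M)\ge cg_N$. From (13) and (14) we obtain

$$\theta=x_N+O(1/g_N),\qquad g(M)|M-\theta|\le C(1+|W|).\tag{15}$$

**Lemma 6.2.** *If $y\in\mathbb R^N$ and $|y-\mathbf e_1|^2=O(\log L/L)$, then for large $N$*

$$NP(y)\le s+\eta\Big(\sum_jz_j-s+1\Big)-g_N^2\delta^2.$$

*Proof.* For a constant $A$ to be chosen, let

$$U=g(M)\Big[(s-1)(\theta-M)+\sum_jz_jX_j-Ag_N\delta^2\Big].$$

By (12), $g_N=o(\theta)$ and $g_N\delta\to0$. So $-g(M)\Delta\le U$ for large $N$. Convexity of $\Psi$ gives $T(M+\Delta)\le\min\big(1,T(M)e^U\big)$. Considering $U\le1$ and $U>1$ separately on the event $W>3L$, we get

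$$NT(M+\Delta)\le e^{-W}\big(1+U+U^2e^{|U|}\mathbf 1_{W\le3L}\big)+NU^2\mathbf 1_{W>3L}.$$

Let $\hat z$ be a unit vector along $z$. Once $Ag_N\delta\le1$, (13) and (15) give

$$|U|\le Cg_N\delta\,\big[1+|W|+(1+W_+/L)\,|\hat z\cdot X|\big],$$

with $C$ independent of $A$. By the moment bounds above and Hölder's inequality, the two terms containing $U^2$ have total expectation at most $Cg_N^2\delta^2$. By (14),

$$E^*U\le(s-1)(1-\eta)+\eta\sum_jz_j-cAg_N^2\delta^2.$$

Choosing $A$ large completes the proof. ∎

**Lemma 6.3.** *If $y_1P(y)\ge1/N$, then $|y\mp\mathbf e_j|^2=O(\log L/L)$ for some $j$ and some choice of sign.*

*Proof.* We first bound $\Lambda(t)=\log Ee^{tX_1}$. Put

$$\Psi^*(t)=\sup_x\big(tx-\Psi(x)\big),\qquad\Gamma=g_Nx_N-L+1,\qquad\alpha'=\frac{\alpha}{\alpha-1}>2.$$

Then $\Gamma\ge\max(0,\Psi^*(g_N))$. We claim that $\Psi^*(ag_N)\le a^{\alpha'}\Gamma+C$ for $0<a\le1$. This is clear if $ag_N\le g(x_0)$. Otherwise the supremum may be taken over $x\ge x_0$. With $x'=a^{-1/(\alpha-1)}x$, we then have

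$$ag_Nx-\Psi(x)\le a^{\alpha'}\big(g_Nx'-\Psi(x')\big)\le a^{\alpha'}\Gamma.$$

By the definition of $\Psi^*$, the variable $tX_1$ is stochastically at most $\Psi^*(t)$ plus a standard exponential variable. Put $\gamma=(1-1/L)g_N$. It follows that $\Lambda(a\gamma)\le a^{\alpha'}\Gamma+C+\log L$. Since $\Lambda$ is even and $\Lambda(t)\le Ct^2$ near $0$, we obtain

$$\Lambda(a\gamma)\le|a|^{\alpha'}\Gamma+C\min(1,a^2g_N^2)\log L\qquad(|a|\le1).\tag{16}$$

Let $R=|y|$. If $R\ge L$, then $M\ge X_2$ gives $y_1P(y)\le CRe^{-c\theta R}<1/N$. So $R<L$, and $P(y)\ge1/(NL)$.

Put $\epsilon=\log L/L$, and define $x^-$ by $\Psi(x^-)=L-2\log L$. Then $\Pr(M<x^-)\le N^{-3}$. Convexity and (12) give $g(x^-)\ge g_N/3$, so $x^-\ge(1-C\epsilon)x_N$. With (15), this yields

$$\Pr\Big(y\cdot X>(1-C\epsilon)\,x_N\,\frac{1+R^2}2\Big)\ge\frac1{2NL}.$$

Let $y_j$ be a coordinate of largest absolute value. Put $\chi=1-y_j^2/R^2$ and $B=\max(\|y\|_{\alpha'},R/2)$. By (16) and (12),

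$$\sum_i\Lambda(\gamma y_i/B)\le\Gamma+C\log L+o(L)\chi.$$

Chernoff's inequality with parameter $\gamma/B$, followed by division by $g_Nx_N$, now gives

$$(1-C\epsilon)\frac{1+R^2}{2B}\le1+C\epsilon+o(1)\chi.$$

But $\|y\|_{\alpha'}^{\alpha'}\le|y_j|^{\alpha'-2}R^2$, so $B\le R(1-c\chi)$. Hence

$$\frac{1+R^2}{2B}\ge1+\frac{(R-1)^2}{2R}+c\chi.$$

Therefore $(R-1)^2+\chi=O(\epsilon)$, which is the assertion. ∎

*Proof of Theorem 6.1(a).* Suppose an offer $y$ has $y_1P(y)\ge1/N$, and take $j$ from Lemma 6.3.

If $j=1$, then $y$ is near $\mathbf e_1$. Lemma 6.2 gives $NP(y)<s=1/y_1$ unless $y=\mathbf e_1$.

If $j\ne1$, then $y_1=o(1)$. Form $y^\circ$ from $y$ by replacing $y_j$ with $|y_j|$ and then exchanging coordinates $1$ and $j$. Dropping $X_j$ from the maximum $M$ can only increase the probability of winning. After it is dropped, $y$ and $y^\circ$ win with equal probability, because the $X_i$ are even and exchangeable. Restoring $X_j$ changes the maximum with probability $1/n$. Thus

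$$P(y)\le P(y^\circ)+1/n.$$

The vector $y^\circ$ is near $\mathbf e_1$ and has a bounded coordinate sum, so Lemma 6.2 gives $P(y^\circ)\le C/N$. Hence $y_1P(y)=o(1/N)$, a contradiction.

The equilibrium is therefore strict. Uniqueness follows from Lemma 3.1 and (14), and $\theta\sim x_N$ follows from (12) and (15). ∎

## 7 Variability of Outcomes

We return to the normal prior. Following Powers (2015), we measure the pressure to settle by the variance of a player's award. Conventional arbitration is modeled as imposing $\xi$. Under issue-by-issue FOA with all $v_k>0$, the game splits into $m$ one-issue games, and we use the equilibrium of Theorem 5.1 in each.

**Theorem 7.1.** *(a) In the equilibria of Theorem 5.1, the variance under FOA is $t_N^2/N$ times the variance under conventional arbitration. This ratio is $\pi/2$ for $N=2$. It is less than $1$ for every $N\ge3$, and it is asymptotic to $2\log N/N$.*

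*(b) Under the hypotheses of Theorem 5.2, with all $v_k>0$, the ratio of the whole-package variance to the issue-by-issue variance has limit superior at most*

$$\frac{\lambda\,(v\cdot u)^2}{\sum_kv_k^2\,\Sigma_{kk}}.$$

*Proof.* A player's award is $(v\cdot\theta)(\mathbf 1_{\text{win}}-1/N)$, which has variance $\kappa(v\cdot\theta)^2/N$.

(a) Here $v\cdot\theta=t_N\sigma(v)$, while $\operatorname{Var}(v\cdot\xi_1)=\kappa\sigma(v)^2$. This gives the ratio, its value at $N=2$, and its asymptotics.

For $3\le N\le7$ we use $ED_N^2=E(\max_iG_i)^2-1/N$ and the tabulated moments of normal order statistics (Teichroew, 1956):

| $N$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| $E\max_i G_i$ | 0.8463 | 1.0294 | 1.1630 | 1.2672 | 1.3522 |
| $E(\max_i G_i)^2$ | 1.2757 | 1.5513 | 1.8000 | 2.0217 | 2.2203 |
| $t_N^2/N$ | 0.93 | 0.71 | 0.59 | 0.51 | 0.46 |

For $N\ge8$ we have $1<\mu_N\le b$, so

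$$t_N\le\frac{\mu_N}\kappa+\frac1{\mu_N}\le\frac87b+\frac1b.$$

At $N=8$ the last expression is below $2.822<\sqrt8$, and its ratio to $\sqrt N$ decreases in $N$.

(b) The whole-package variance is asymptotic to $t_N^2\lambda(v\cdot u)^2/N$. Issue by issue, the award on issue $k$ has variance $\kappa t_N^2v_k^2\Sigma_{kk}/N$. The indicators of winning two different issues have covariance at least $-1/N^2$. The total variance is therefore at least $(1-o(1))\,t_N^2\sum_kv_k^2\Sigma_{kk}/N$. ∎

For example, take two issues with $v=(1,1)$ and standard deviations $\sigma_x<\sigma_y$. As their correlation decreases to zero, the bound in (b) tends to $\sigma_y^2/(\sigma_x^2+\sigma_y^2)<1$. So with a small positive correlation and many parties, whole-package arbitration is the less risky of the two procedures.

## 8 Conclusions

Under a symmetric normal prior, FOA with one issue or with Mahalanobis distance has a strict global equilibrium for any number of parties. Under $L_2$ distance, enough parties produce one for any covariance whose leading eigenspace is not orthogonal to the valuation. The arguments made for the two-party procedure do not all survive, however. Demands pile up along the most uncertain combination of issues, and the award can be less variable than under the procedures FOA was meant to improve on. With one issue, many parties and tails lighter than normal, transfers among opponents destroy the symmetric pure equilibrium altogether.

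Our uniqueness statements concern symmetric pure profiles only, and the thresholds in Theorems 5.2 and 6.1 are not explicit. We have not treated Dirichlet priors, unequal valuations, or a valuation orthogonal to the leading eigenspace. It would be of particular interest to describe the asymmetric or mixed equilibria when the tails are light.
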